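\documentclass[a4paper]{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Emb}{\operatorname{Emb}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gT}{g^{\mathcal{T}}}
\newcommand{\gN}{g^{\mathcal{N}}}
\newcommand{\diff}{\,\mathrm{d}}

\title{\bf Pre-Shape Calculus for Rough Shapes:\\
A Sharp Structure Theorem at H\"older Exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The structure theorem of Luft and Schulz splits a pre-shape derivative at a smooth
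embedding into a normal and a tangential part, and shows that the latter vanishes for
shape functionals. For functionals differentiable in the $C^k$-norm, the known versions of
this splitting need shapes of class $C^{k+1}$. We prove that for three times
differentiable shape functionals, class $C^{k,\alpha}$ with $\alpha>1/3$ is enough. The
tangential part vanishes in any codimension, and for hypersurfaces Hadamard's formula
holds as a principal value with a canonical scalar distribution. The exponent is optimal:
we construct an infinitely differentiable shape functional whose derivative at a
$C^{k,1/3}$-shape is a continuous vector field with non-zero tangential part. For
functionals of smoothness $m\in(1,3]$ the exact condition is $m\alpha>1$. For smooth
functionals which depend on the parameterization, such as mesh quality objectives, the
threshold for the splitting is $1/2$.
\end{abstract}

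\section{Introduction}

A tangential deformation moves points along a shape and leaves the shape itself unchanged.
This is why shape derivatives act on normal components only, and why the nodes of a mesh
can be redistributed without disturbing a shape optimization. Luft and Schulz \cite{LS}
made both aspects part of one calculus for functionals on embeddings, which are called
pre-shapes. Their main result \cite[Thm.~1]{LS} decomposes the derivative at a smooth
pre-shape as $\gN+\gT$, with a normal and a tangential distribution supported on the
shape. It also states that $\gT=0$ if the functional depends on the shape alone.

The decomposition is obtained by inserting the normal and tangential parts of a vector
field into the derivative. These parts have one derivative less than the shape. If the
functional is differentiable with respect to $C^k$-deformations, the construction
therefore stops at shapes of class $C^{k+1}$, although the derivative exists at shapes of
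class $C^k$.

In this article we determine how much of this gap can be closed. Let the shape be of class
$C^{k,\alpha}$ with $0<\alpha<1$, and let the shape functional have $m\in(1,3]$
derivatives. Theorem~\ref{thm:structure} shows that $\gT=0$ and Hadamard's formula remain
valid if
\[
 m\alpha>1 .
\]
The classical requirement corresponds to the limit $m=1$. Theorem~\ref{thm:sharp} shows
that both statements fail for $m\alpha=1$, and that at $\alpha=1/3$ they fail even for
infinitely differentiable functionals. The usual geometric and PDE constrained objectives
are smooth with $k=1$. For these, the assumption $C^2$ of the structure theorem is lowered
to $C^{1,\alpha}$ with $\alpha>1/3$. We also treat functionals which do depend on the
parameterization. There the threshold is $1/2$, and the mesh quality functional of
\cite{LS} shows that it cannot be lowered.

\paragraph{Literature Review}
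The Hadamard--Zol\'esio theorem \cite[Ch.~9]{DZ} represents a shape derivative of order
$k$ at a $C^{k+1}$-boundary by a scalar distribution. Sturm \cite[Thm.~5.5]{Sturm}
extended it to $C^{k+1}$-submanifolds of any codimension, and discusses the need for the
extra derivative in \cite[Rem.~4.3]{Sturm}. Second order structure theorems are found in
\cite{NP,DL}. The closest result for rough shapes is due to Lamboley and Pierre \cite{LP}.
At a set of finite perimeter they factor the derivative through the space of normal
components of $C^1$-fields, equipped with a quotient norm. This needs almost no
regularity, but in general gives neither a scalar distribution nor information on tangent
fields which are as rough as the tangent planes. Volume expressions \cite{LaS} avoid the
normal altogether.

The exponent $1/3$ is familiar from Onsager's conjecture on energy conservation in ideal
fluids \cite{Eyink,CET,DR}, and from its extension to companion laws of systems of
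conservation laws \cite{GMS}. For integral functionals with a local integrand, the
identity $\gT=0$ is a law of this type. We use the commutator estimate of Constantin, E
and Titi \cite{CET}. However, our functionals are not given by any formula, so the main
cancellation has to be extracted from invariance alone. The counterexample is modelled on
the steady state of the dyadic model of turbulence \cite{CFP}. The exponent $1/2$ is that
of Young's integral \cite{Young}. Its role for tangential projections on
$C^{1,\alpha}$-surfaces appears in work of De Lellis and Inauen \cite{DI}. The principle
that equivariance turns smoothness of a map into spatial regularity, which underlies
Proposition~\ref{prop:gain}, goes back to Ebin and Marsden \cite{EM}, see also
\cite{Bruveris}.

\section{General Theory for Rough Pre-Shapes}

\paragraph{Pre-Shape Spaces}
Throughout, $M$ is a compact connected $C^\infty$-manifold of dimension $n\ge1$ without
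boundary. We fix integers $d>n$ and $k\geq1$, an exponent $0<\alpha<1$, and put
\[
 s:=k-1+\alpha .
\]
The norm of $C^t$ is written $\|\cdot\|_t$, with the H\"older norm for non-integer $t$.
The $C^k$-embeddings form an open subset $\Emb^k(M,\R^d)$ of the Banach space
$C^k(M,\R^d)$.

Let $\varphi$ be an embedding of class $C^{k,\alpha}$. We denote by $P(x)$ the orthogonal
projection of $\R^d$ onto the tangent space of $\varphi(M)$ at $\varphi(x)$, and set
$Q=I-P$. A field $u:M\to\R^d$ is \emph{tangential} if $Pu=u$. For $d=n+1$ we have
$Q=\nu\otimes\nu$ with the outer unit normal $\nu$. The maps $P$, $Q$ and $\nu$ are of
class $C^s$, and in general not of class $C^k$.

To insert them into a derivative we have to smooth them. Choose a finite atlas with a
subordinate partition of unity $(\chi_j)$. Choose also an \emph{even} function
$0\le\eta\in C_c^\infty(\B)$ of integral one, where $\B\subset\R^n$ is the open unit ball,
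and write $\eta_\eps=\eps^{-n}\eta(\cdot/\eps)$. For small $\eps>0$ we call
\[
 S_\eps u:=\sum_j\chi_j\,u_j,\qquad u_j:=\eta_\eps*u\ \text{ in the $j$-th chart},
\]
a \emph{smoothing}. It preserves constants, and $S_\eps u\to u$ in $C^k$ for $u\in C^k$.

Constants hidden in $\lesssim$ are independent of $\eps$ and of the test functions. We use
two scaled norms on $C^k$,
\[
 [u]_\eps:=\|u\|_{k-1}+\eps\|u\|_k,\qquad N_\eps(u):=\|u\|_s+\eps^{1-\alpha}\|u\|_k ,
\]
and write $u=\cO(\eps^\gamma)$ if $[u]_\eps\lesssim\eps^\gamma$. The Leibniz rule and
interpolation give
\begin{equation}\label{eq:rules}
 [uv]_\eps\lesssim[u]_\eps[v]_\eps,\qquad N_\eps(uv)\lesssim N_\eps(u)N_\eps(v),\qquad
 [u]_\eps\lesssim N_\eps(u)\lesssim\eps^{-\alpha}[u]_\eps .
\end{equation}
These rules will be used without further mention.

\begin{proposition}[Smoothing Rules]\label{prop:smoothing}
Let $\|u\|_s,\|v\|_s\le1$, let $S'$ be a second smoothing and $\eps/2\le\eps'\le\eps$. Then
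\begin{gather}
 \|S_\eps u-u\|_{k-1}\lesssim\eps^\alpha,\qquad N_\eps(S_\eps u)\lesssim1,\qquad
 S_\eps u-S'_{\eps'}u=\cO(\eps^\alpha),\label{eq:moll}\\
 S_\eps(uv)=S_\eps u\,S_\eps v+\cO(\eps^{2\alpha}).\label{eq:cet}
\end{gather}
The same holds for convolution with $\eta_\eps$ on compact subsets of a chart.
\end{proposition}

\begin{proof}
The first two bounds are the standard mollifier estimates, and they imply the third. In a
chart, following \cite{CET}, consider
$R(u,v)=\eta_\eps*(uv)-(\eta_\eps*u)(\eta_\eps*v)$. We have
\[
 R(u,v)(x)=\frac12\iint\eta_\eps(x-y)\eta_\eps(x-y')
 \big(u(y)-u(y')\big)\big(v(y)-v(y')\big)\diff y\diff y' .
\]
For $u,v\in C^\alpha$ this is $O(\eps^{2\alpha})$, and differentiating the kernels shows
that its gradient is $O(\eps^{2\alpha-1})$. The rule
$\partial R(u,v)=R(\partial u,v)+R(u,\partial v)$ takes care of the first $k-1$
derivatives. Hence $R(u,v)=\cO(\eps^{2\alpha})$. On $M$ we then use
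\[
 S_\eps(uv)-S_\eps u\,S_\eps v=\sum_j\chi_j\big((uv)_j-u_jv_j\big)
 +\frac12\sum_{j,j'}\chi_j\chi_{j'}(u_j-u_{j'})(v_j-v_{j'}),
\]
where both differences in the last sum are $\cO(\eps^\alpha)$.
\end{proof}

\paragraph{Pre-Shape Calculus}
A \emph{pre-shape functional} is a map $\J:\Emb^k(M,\R^d)\to\R$. Its Fr\'echet derivative
at $\varphi$ is denoted by
\[
 g:=D\J(\varphi)\in C^k(M,\R^d)' .
\]
The pre-shape derivative of \cite{LS} in the direction of an ambient vector field $V$ is
$g[V\circ\varphi]$. In the same way, every functional on $C^k(M,\R^d)$ below defines a
distribution on $\R^d$ supported in $\varphi(M)$.

\begin{definition}[Smoothness, Shape Functionality and Stability]\label{def:functionals}
Write $m>1$ as $m=r+\gamma$ with an integer $r$ and $0<\gamma\le1$. We say that $\J$
\begin{itemize}
\item[(a)] has \emph{smoothness $m$ at $\varphi$} if it is $r$ times Fr\'echet
differentiable on a $C^k$-ball around $\varphi$, and $D^r\J$ is $\gamma$-H\"older
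continuous there;
\item[(b)] has \emph{shape functionality} if $\J(\psi\circ\sigma)=\J(\psi)$ for all $\psi$
and all $C^k$-diffeomorphisms $\sigma$ of $M$;
\item[(c)] is \emph{stable at $\varphi$} if, for the flow $\rho_t$ of any smooth vector
field $Z$ on $M$, all small $t$ and all $W\in C^k(M,\R^d)$,
\[
 \big|D\J(\varphi\circ\rho_t)[W\circ\rho_t]-D\J(\varphi)[W]\big|\le C_Z|t|\,\|W\|_k .
\]
\end{itemize}
\end{definition}

\begin{remark}[Scope of the Assumptions]\label{rem:scope}
A functional of class $C^3$ has smoothness $3$. Shape functionality means that $\J(\psi)$
depends only on $\psi(M)$. By the chain rule it gives
\begin{equation}\label{eq:equivariance}
 D\J(\varphi\circ\sigma)[W\circ\sigma]=D\J(\varphi)[W],
\end{equation}
and hence stability. An integral of a smooth function of $x$ and the $k$-jet of $\psi$ at
$x$ is stable too. Indeed, by a change of variables, $\J(\psi\circ\rho_t)$ is an integral
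of the same kind whose integrand depends smoothly on $t$. The same reasoning applies to
smooth functions of finitely many such integrals.
\end{remark}

\begin{definition}[Normal and Tangential Components]\label{def:components}
For $W\in C^k(M,\R^d)$ we set
\[
 \gN[W]:=\lim_{\eps\to0}g[(S_\eps Q)W],\qquad
 \gT[W]:=\lim_{\eps\to0}g[(S_\eps P)W],
\]
provided the limits exist.
\end{definition}

Since $S_\eps P+S_\eps Q=I$, either both limits exist or neither does, and in the first
case $g=\gN+\gT$. If $\varphi$ is of class $C^{k+1}$, they equal $g[QW]$ and $g[PW]$. These
are the components of \cite[Thm.~1]{LS}.

For the rest of the general theory, $\J$ has smoothness $m\in(1,3]$ at the
$C^{k,\alpha}$-embedding $\varphi$, and
\[
 \beta:=\min(m-1,1)\,\alpha .
\]
We first show that $g$ is more regular than an arbitrary distribution of order $k$.

\begin{proposition}[Stability implies Gain of Regularity]\label{prop:gain}
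If $\J$ is stable at $\varphi$, then
\begin{equation}\label{eq:gain}
 |g[W]|\lesssim\eps^{\beta-1}[W]_\eps\qquad\text{for } W\in C^k(M,\R^d),\ 0<\eps\le1 .
\end{equation}
In particular, since $\beta+2\alpha\ge m\alpha$,
\begin{equation}\label{eq:negligible}
 W=\cO(\eps^{2\alpha})\quad\Longrightarrow\quad|g[W]|\lesssim\eps^{m\alpha-1}.
\end{equation}
\end{proposition}

\begin{proof}
By a partition of unity, we only consider fields supported in a fixed compact subset of a
chart. Let $\rho_t$ be the flow of a smooth field which equals $\partial_i$ near this set.
For small $t$ we have $W\circ\rho_t=W(\cdot+te_i)$ and
$\|\varphi\circ\rho_t-\varphi\|_k\lesssim|t|^\alpha$. Stability and H\"older continuity of
$D\J$ give
\[
 \big|g[W\circ\rho_t-W]\big|\le
 \big|\big(D\J(\varphi)-D\J(\varphi\circ\rho_t)\big)[W\circ\rho_t]\big|+C|t|\,\|W\|_k
 \lesssim|t|^\beta\|W\|_k .
\]
Combining the coordinate directions and averaging, we obtain
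$|g[W-\eta_\delta*W]|\lesssim\delta^\beta\|W\|_k$ for small $\delta$. Put
$A_\delta W=\eta_\delta*\eta_\delta*W$. It follows that
$|g[W-A_\eps W]|\lesssim\eps^\beta\|W\|_k$. Since
$(A_\delta-A_{2\delta})W=(\eta_\delta-\eta_{2\delta})*(\eta_\delta+\eta_{2\delta})*W$, we
also get
\[
 \big|g[(A_\delta-A_{2\delta})W]\big|
 \lesssim\delta^\beta\|(\eta_\delta+\eta_{2\delta})*W\|_k
 \lesssim\delta^{\beta-1}\|W\|_{k-1}.
\]
We sum this over $\delta=\eps,2\eps,4\eps,\dots$ up to a fixed small scale, at which
$\|A_\delta W\|_k\lesssim\|W\|_{k-1}$. As $\beta<1$, this proves \eqref{eq:gain} for small
$\eps$. For $\eps$ bounded away from zero, \eqref{eq:gain} is just continuity of $g$.
\end{proof}

The classical proof of $\gT=0$ differentiates $t\mapsto\J(\varphi\circ\rho_t)$. This is not
possible here, because $t\mapsto\varphi\circ\rho_t$ is only H\"older continuous in $C^k$.
We use symmetric differences instead.

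\begin{proposition}[Symmetric Differences in a Fiber]\label{prop:trapezoid}
Let $\J$ have shape functionality. If $\sigma$ is a $C^k$-diffeomorphism of $M$ and
$\|\varphi\circ\sigma-\varphi\|_k$ is small, then
\[
 \big|g[\varphi\circ\sigma-\varphi\circ\sigma^{-1}]\big|
 \lesssim\|\varphi\circ\sigma-\varphi\|_k^m .
\]
\end{proposition}

\begin{proof}
Let $w=\varphi\circ\sigma-\varphi$ and $p(t)=D\J(\varphi+tw)[w]$. On $[0,1]$, the function
$p$ is within $C\|w\|_k^m$ of an affine function, namely of $p(0)$ if $m\le2$ and of
$p(0)+tp'(0)$ if $m>2$. The trapezoidal rule is exact for affine functions, and
$\int_0^1p=\J(\varphi\circ\sigma)-\J(\varphi)=0$. Thus $|p(0)+p(1)|\lesssim\|w\|_k^m$. Now
$p(0)=g[\varphi\circ\sigma-\varphi]$, and \eqref{eq:equivariance} gives
$p(1)=g[\varphi-\varphi\circ\sigma^{-1}]$.
\end{proof}

The main step is to write a smoothed tangential field as an average of such differences.
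The weights of the average cannot depend on the point of $M$. We therefore encode the
coefficients of the field in the Jacobian with respect to the averaging parameter, in the
spirit of Moser \cite{Moser}.

\begin{proposition}[Tangential Estimate]\label{prop:tangential}
If $\J$ has shape functionality, then for small $\eps$
\begin{equation}\label{eq:tangential}
 \big|g[(S_\eps P)W]\big|\lesssim\eps^{m\alpha-1}N_\eps(W)
 \qquad\text{for all } W\in C^k(M,\R^d).
\end{equation}
\end{proposition}

\begin{proof}
Let $N_\eps(W)\le1$. In a chart, $P=\sum_i\partial_i\varphi\otimes\tau^i$ with the dual
frame $\tau^i\in C^s$. By \eqref{eq:cet}, the field $(S_\eps P)W$ is, up to
$\cO(\eps^{2\alpha})$, a finite sum of terms $b\,(\eta_\eps*\partial_i\varphi)$ with
$b=\chi_j\,W\cdot(\eta_\eps*\tau^i)$. In view of \eqref{eq:negligible}, it suffices to prove
\begin{equation}\label{eq:local}
 \big|g[b\,(\eta_\eps*\partial_i\varphi)]\big|\lesssim\eps^{m\alpha-1}
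\end{equation}
for scalar $b$ with $N_\eps(b)\lesssim1$, supported in a fixed compact subset $K$ of a
chart domain $U\subset\R^n$. Choose $\theta,\tilde\theta\in C_c^\infty(U,[0,1])$ with
$\theta=1$ near $K$ and $\tilde\theta=1$ near $\supp\theta$.

First, we solve $a+\eta_\eps*a=b$ approximately. Since $\eta$ is a smooth even probability
density, $\hat\eta$ is real and $\inf(1+\hat\eta)>0$. Hence
$\hat\lambda=-\hat\eta/(1+\hat\eta)$ defines a Schwartz function $\lambda$, and
$b+\lambda_\eps*b$ solves the equation on $\R^n$. Put $a=\theta\,(b+\lambda_\eps*b)$. The
discarded part $(1-\theta)(\lambda_\eps*b)$ decays faster than any power of $\eps$ in $C^k$.
Therefore
\begin{equation}\label{eq:a}
 N_\eps(a)\lesssim1,\qquad\|a+\eta_\eps*a-b\|_k\lesssim\eps^2 .
\end{equation}
After multiplying $b$ by a small fixed constant, we may assume
$\|a\|_0\|\partial_i\eta\|_0\le1/4$.

Next, we construct the diffeomorphisms. If $|t|\,\|\partial_i\eta\|_0\le1/2$, the map
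\[
 H_t(z):=z+t\,\eta(z)\,e_i
\]
is increasing on each line parallel to $e_i$ and is the identity outside $\B$. It is thus a
diffeomorphism of $\B$, and $H_t^{-1}(y)$ is smooth in $(t,y)$. For $y\in\B$ let $\rho^y$
be the time-$\eps$ flow of the field $\tilde\theta y$ on $M$. Then
$(\rho^y)^{-1}=\rho^{-y}$, and $\rho^y(x)=x+\eps y$ on a fixed neighborhood $U'$ of
$\supp\theta$. Define
\[
 \sigma_y(x):=\begin{cases}
 x+\eps H_{a(x)}^{-1}(y),&x\in U',\\
 \rho^y(x),&x\notin\supp\theta.
 \end{cases}
\]
The two cases agree where both apply. By \eqref{eq:a}, the distance of $\sigma_y$ from the
identity is $O(\eps)$ in $C^0$ and $O(\eps+\eps\|a\|_k)=O(\eps^\alpha)$ in $C^k$. So
$\sigma_y$ is a $C^k$-diffeomorphism for small $\eps$. Since $\varphi\in C^{k,\alpha}$, the
chain rule gives $\|\varphi\circ\sigma_y-\varphi\|_k\lesssim\eps^\alpha$, uniformly in $y$.

We claim the exact identity
\begin{equation}\label{eq:average}
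 \int_\B\big(\varphi\circ\sigma_y^{-1}-\varphi\circ\sigma_y\big)\diff y
 =\eps\,\Big(\eta_\eps*(a\,\partial_i\varphi)+a\,(\eta_\eps*\partial_i\varphi)\Big).
\end{equation}
Outside the $2\eps$-neighborhood of $\supp\theta$ we have $\sigma_y^{\pm1}=\rho^{\pm y}$, so
both sides vanish. Let $x$ be in this neighborhood. The substitution $y=H_{a(x)}(z)$ gives
$\sigma_y(x)=x+\eps z$. Integrating by parts and using that $\eta$ is even, we find
\begin{align*}
 \int_\B\varphi(\sigma_y(x))\diff y
 &=\int_\B\varphi(x+\eps z)\big(1+a(x)\partial_i\eta(z)\big)\diff z\\
 &=\int_\B\varphi(x+\eps z)\diff z-\eps\,a(x)(\eta_\eps*\partial_i\varphi)(x).
\end{align*}
For the inverse we substitute $y=z+a(x-\eps z)\eta(z)e_i$. This is again a diffeomorphism
of $\B$, because $\eps\|a\|_1\lesssim\eps^\alpha$. It gives $\sigma_y(x-\eps z)=x$, so
\begin{align*}
 \int_\B\varphi(\sigma_y^{-1}(x))\diff y
 &=\int_\B\varphi(x-\eps z)\Big(1+\partial_{z_i}\big(a(x-\eps z)\eta(z)\big)\Big)\diff z\\
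 &=\int_\B\varphi(x-\eps z)\diff z+\eps\,\big(\eta_\eps*(a\,\partial_i\varphi)\big)(x).
\end{align*}
Subtraction proves \eqref{eq:average}.

The integrand in \eqref{eq:average} is continuous in $y$ with values in $C^k$, so we may
apply $g$ under the integral. By Proposition~\ref{prop:trapezoid} the result is
$O(\eps^{m\alpha})$. By \eqref{eq:cet} and \eqref{eq:a}, the bracket on the right of
\eqref{eq:average} equals $b\,(\eta_\eps*\partial_i\varphi)+\cO(\eps^{2\alpha})$. Dividing
by $\eps$ and using \eqref{eq:negligible}, we arrive at \eqref{eq:local}.
\end{proof}

We can now give the structure theorem.

\begin{theorem}[Structure Theorem for Rough Pre-Shapes]\label{thm:structure}
Let $k\ge1$, $0<\alpha<1$ and $1<m\le3$. Let $\varphi:M\to\R^d$ be an embedding of class
$C^{k,\alpha}$, and let $\J:\Emb^k(M,\R^d)\to\R$ be stable and of smoothness $m$ at
$\varphi$. Put $g=D\J(\varphi)$, $s=k-1+\alpha$ and $\beta=\min(m-1,1)\alpha$. Then the
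following holds for every smoothing $S_\eps$ and all $W\in C^k(M,\R^d)$.
\begin{itemize}
\item[(i)] We have $|g[W]|\lesssim\|W\|_k^{1-\beta}\|W\|_{k-1}^\beta$.

\item[(ii)] Let $\min(m,2)\,\alpha>1$. Then $\bar g[u]:=\lim_{\eps\to0}g[S_\eps u]$ is a
bounded extension of $g$ to $C^s(M,\R^d)$, independent of the smoothing. Both components
exist, and
\[
 g=\gN+\gT,\qquad\gN[W]=\bar g[QW],\qquad\gT[W]=\bar g[PW].
\]

\item[(iii)] Let $\J$ have shape functionality and let $m\alpha>1$. Then both components
exist, and
\[
 \gT=0,\qquad\gN[W]=g[W]=\lim_{\eps\to0}g[S_\eps(QW)].
\]
Every tangential field $u\in C^s(M,\R^d)$ satisfies
$|g[S_\eps u]|\lesssim\eps^{m\alpha-1}\|u\|_s$.

\item[(iv)] In the situation of (iii), let $d=n+1$. Then
$h[v]:=\lim_{\eps\to0}g[v\,S_\eps\nu]$ exists for all $v\in C^k(M,\R)$. The scalar
distribution $h$ is independent of the smoothing, obeys the bound in (i), and gives
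Hadamard's formula
\begin{equation}\label{eq:hadamard}
 g[W]=\lim_{\eps\to0}h\big[S_\eps(W\cdot\nu)\big].
\end{equation}
If smooth embeddings $\varphi_l$ converge to $\varphi$ in $C^k$ and are bounded in
$C^{k,\alpha}$, then their classical Hadamard distributions
$h_l[v]=D\J(\varphi_l)[v\nu_l]$ converge to $h[v]$ for every $v\in C^k(M,\R)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take $\eps=\|W\|_{k-1}/\|W\|_k$ in \eqref{eq:gain}.

For (ii), note that $\alpha+\beta=\min(m,2)\alpha>1$. By \eqref{eq:moll} and
\eqref{eq:gain},
\[
 \big|g[S_\eps u-S'_{\eps'}u]\big|\lesssim\eps^{\alpha+\beta-1}\|u\|_s
 \qquad\text{for }\eps/2\le\eps'\le\eps .
\]
Summation over dyadic scales shows that $\bar g$ exists, is bounded and does not depend on
the smoothing. By \eqref{eq:moll} we also have $(S_\eps P)W-S_\eps(PW)=\cO(\eps^\alpha)$.
So \eqref{eq:gain} gives $\gT[W]=\bar g[PW]$. The same argument applies to $Q$.

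For (iii), we have $N_\eps(W)\lesssim\|W\|_k$, so \eqref{eq:tangential} gives $\gT=0$ and
$\gN=g$. If $u=Pu$ and $\|u\|_s\le1$, then \eqref{eq:cet} yields
$S_\eps u=(S_\eps P)S_\eps u+\cO(\eps^{2\alpha})$, where $N_\eps(S_\eps u)\lesssim1$. The
bound for $g[S_\eps u]$ follows from \eqref{eq:tangential} and \eqref{eq:negligible}.
Applying it to $u=PW$ and using $g[S_\eps W]\to g[W]$, we obtain the remaining formula.

For (iv), write $\nu_\eps=S_\eps\nu$. By \eqref{eq:cet},
\[
 S_\eps Q=\nu_\eps\otimes\nu_\eps+\cO(\eps^{2\alpha}),\qquad
 |\nu_\eps|^2=1+\cO(\eps^{2\alpha}).
\]
Together with \eqref{eq:tangential} and \eqref{eq:negligible}, the first relation gives
\begin{equation}\label{eq:normalpart}
 \big|g[F]-g[(F\cdot\nu_\eps)\nu_\eps]\big|\lesssim\eps^{m\alpha-1}N_\eps(F)
 \qquad\text{for all }F\in C^k(M,\R^d).
\end{equation}
Let $\nu'=S'_{\eps'}\nu$ with $\eps/2\le\eps'\le\eps$. The difference $\nu_\eps-\nu'$ is
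almost tangential, since
\[
 2(\nu_\eps-\nu')\cdot\nu_\eps=|\nu_\eps|^2-|\nu'|^2+|\nu_\eps-\nu'|^2=\cO(\eps^{2\alpha}).
\]
Hence \eqref{eq:normalpart} for $F=v(\nu_\eps-\nu')$ and \eqref{eq:negligible} show that
$|g[v\nu_\eps-v\nu']|\lesssim\eps^{m\alpha-1}N_\eps(v)$. As $N_\eps(v)$ is increasing in
$\eps$, we can sum over dyadic scales. Thus $h$ exists, is independent of the smoothing,
and satisfies
\begin{equation}\label{eq:hrate}
 \big|h[v]-g[v\nu_\eps]\big|\lesssim\eps^{m\alpha-1}N_\eps(v).
\end{equation}
With \eqref{eq:gain} and \eqref{eq:rules} we get
$|h[v]|\lesssim(\eps^{\beta-1}+\eps^{(m-1)\alpha-1})[v]_\eps\lesssim\eps^{\beta-1}[v]_\eps$,
which gives the bound in (i) for $h$.

Now fix $W$ and take $v=S_\eps(W\cdot\nu)$. Then $N_\eps(v)\lesssim1$ and
$v=S_\eps W\cdot\nu_\eps+\cO(\eps^{2\alpha})$. Applying \eqref{eq:hrate},
\eqref{eq:negligible} and \eqref{eq:normalpart} with $F=S_\eps W$, we find
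$h[v]=g[S_\eps W]+O(\eps^{m\alpha-1})$. This proves \eqref{eq:hadamard}.

Finally, the constants and the admissible range of $\eps$ depend on the embedding only
through its $C^{k,\alpha}$-norm, a lower bound for its differential, and the bounds for
$\J$ on a ball around it. So \eqref{eq:hrate} holds for $\varphi_l$, uniformly for large
$l$. For fixed $\eps$ we have $D\J(\varphi_l)[v\,S_\eps\nu_l]\to g[v\nu_\eps]$. Letting
first $l\to\infty$ and then $\eps\to0$ gives $h_l[v]\to h[v]$.
\end{proof}

For a functional of class $C^3$ there are thus two regimes. If $\alpha>1/2$, the derivative
can be paired with every field which is as regular as the normal. If $1/3<\alpha\le1/2$,
the limits in (iii) and (iv) are principal values, and their existence rests on shape
functionality and on the symmetry of $\eta$.

One consequence involves no limits in its statement. In practice, a rough shape is often
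varied only along fixed smooth directions, for instance as a graph over a reference
surface. The following corollary says that no first order information is lost in this way.

\begin{corollary}[Transversal Directions Determine the Shape Derivative]\label{cor:transversal}
Assume the situation of Theorem~\ref{thm:structure}(iii). Let $\mathcal{E}$ be a smooth
subbundle of $M\times\R^d$ complementary to the tangent spaces of $\varphi$. If $g$
vanishes on all smooth sections of $\mathcal{E}$, then $g=0$.
\end{corollary}

\begin{proof}
Write $W=u+w$, where $u$ is tangential and $w$ is a section of $\mathcal{E}$, both of class
$C^s$. Let $\Pi$ be the orthogonal projection onto $\mathcal{E}$. It is smooth and $\eta$
is even, so $\|S_\eps\Pi-\Pi\|_k\lesssim\eps^2$. By \eqref{eq:cet},
$S_\eps w=S_\eps(\Pi w)=\Pi S_\eps w+\cO(\eps^{2\alpha})$. Hence $g[S_\eps w]\to0$ by
\eqref{eq:negligible}, while $g[S_\eps u]\to0$ by (iii).
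\end{proof}

\paragraph{Example 1: Classical Shape Functionals}
Let $\varphi(M)$ bound a domain $\Omega\subset\R^{n+1}$. Suppose that
$V\mapsto\mathcal{J}((\id+V)\Omega)$ is of class $C^3$ near $0$ in
$W^{1,\infty}(\R^{n+1},\R^{n+1})$. This is the usual situation for the perimeter, the
Dirichlet energy with smooth data and simple eigenvalues (cf.\ \cite[Ch.~5]{HP}).
Composing with a bounded linear extension operator for $C^1$-fields on $\varphi(M)$, we see
that the associated pre-shape functional has smoothness $3$ with $k=1$. So
\eqref{eq:hadamard} holds at every $C^{1,\alpha}$-boundary with $\alpha>1/3$. For the
perimeter, $h$ is the mean curvature times the area element. The choice $v=1$ in (iv) shows
that such a hypersurface has a well-defined total mean curvature.

\paragraph{Example 2: Pre-Shape Parameterization Tracking}
The mesh quality functional of \cite[Prop.~2]{LS} shows that the exponent $1/2$ in (ii)
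cannot be lowered. Take $M=\R/2\pi\mathbb{Z}$, $d=2$, $k=1$ and $S_\eps=\eta_\eps*{}$. For
initial node density $1$ and a uniform target it reads
\[
 \J^\tau(\psi)=\frac12\int_M\Big(\frac1{|\psi'|}-\frac{2\pi}{L(\psi)}\Big)^2|\psi'|\diff x
 =\frac12\int_M\frac{\diff x}{|\psi'|}-\frac{2\pi^2}{L(\psi)},
\]
where $L$ is the length. It is infinitely differentiable, and stable by
Remark~\ref{rem:scope}. We construct $\varphi\in C^{1,1/2}$ at which $\gT$ does not exist.

By (iii), the term containing $L$ does not contribute to $\gT$. The first term has
derivative $W\mapsto-\frac12\int p\,T\cdot W'$, with $p=|\varphi'|^{-2}$ and unit tangent
$T$. On an interval $I\subsetneq M$, for small $\delta>0$, we prescribe
\[
 p=1+\delta\sum_{l\ge0}2^{-l/2}\cos(2^lx),\qquad
 T_1=\delta\sum_{l\ge0}2^{-l/2}\sin(2^lx),\qquad T_2=\sqrt{1-T_1^2}.
\]
This defines an embedded $C^{1,1/2}$-arc, which we complete to a closed embedded curve of
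the same class. Let $W=\zeta e_1$ with $\zeta\in C_c^\infty(I)$ and $\int\zeta=1$, and put
$T_\eps=S_\eps T$. By \eqref{eq:cet}, both $S_\eps P-T_\eps\otimes T_\eps$ and
$|T_\eps|^2$ are bounded in $C^1$. Moreover $T_\eps-T=O(\eps^{1/2})$ and
$T_\eps'=O(\eps^{-1/2})$. Hence
$T\cdot T_\eps'=(T-T_\eps)\cdot T_\eps'+\frac12(|T_\eps|^2)'$ is bounded, and
\[
 g[(S_\eps P)W]=-\frac12\int\zeta\,p\,(S_\eps T_1)'\diff x+O(1)
 =-\frac{\delta^2}4\sum_{l\ge0}\hat\eta(2^l\eps)+O(1).
\]
In the last step we used
$2^{l/2}\int\zeta p\cos(2^lx)\diff x=\delta/2+O(2^{-l})$, which follows from the rapid
decay of $\hat\zeta$. The sum equals $\log_2(1/\eps)+O(1)$, so the limit defining $\gT[W]$
diverges.

\section{Sharpness of the Structure Theorem for Shape Functionals}

We now show that the condition $m\alpha>1$ cannot be relaxed. In our example the derivative
is represented by a continuous vector field. It therefore acts on all continuous fields,
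and the failure does not come from the choice made in Definition~\ref{def:components}. Let
$\T^n=(\R/2\pi\mathbb{Z})^n$. Integrals over $\T^n$ are normalized to total mass one, and
functions on $\T^n$ are also regarded as periodic functions on $\R^n$.

Fix a real function $\vartheta\in C_c^\infty(\R^n)$ supported in $\{|\xi-e_1|<1/4\}$, with
$\vartheta(e_1)=1$. For $l\ge0$ let $\Delta_l$ be the Fourier multiplier
$\vartheta(2^{-l}\xi)$. It is the convolution with $\kappa_l=2^{ln}\kappa(2^l\cdot)$, where
$\hat\kappa=\vartheta$. For a $C^1$-diffeomorphism $\sigma$ of $\T^n$, lifted to $\R^n$,
and for $A\in C^0(\T^n)$, put
\[
 K_l(\sigma,A)(x):=\int_{\R^n}\kappa_l\big(\sigma(x)-\sigma(x')\big)A(x')\diff x' .
\]
For fixed $l$ this is a smooth map into $C^0(\T^n)$, because $\kappa$ is a Schwartz
function and $\sigma$ is bi-Lipschitz. It is linear in $A$. We need bounds which are
uniform in $l$. They follow from a standard square function argument for affine
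approximation (cf.\ \cite{Dorronsoro}).

\begin{proposition}[Frequency Projections under Reparameterization]\label{prop:square}
Let $r\ge0$, $\|a_1\|_1,\dots,\|a_r\|_1\le1$ and $\|A\|_0\le1$. Then
$G_l:=D_\sigma^rK_l(\sigma,A)[a_1,\dots,a_r]$ satisfies
\[
 \sup_l\|G_l\|_0+\sum_l\|G_l\|_{L^2}^2\le C_r ,
\]
locally uniformly in $\sigma$.
\end{proposition}

\begin{proof}
After the change of variables $\sigma$ we may assume $\sigma=\id$. This changes the norms
of $a_i$, $A$ and $G_l$ by bounded factors. Then
\[
 G_l(x)=\int_{\R^n}D^r\kappa(z)\big[q_1(x,z),\dots,q_r(x,z)\big]A(x-2^{-l}z)\diff z,
\]
with $q_i(x,z)=2^l\big(a_i(x)-a_i(x-2^{-l}z)\big)$. Since $|q_i|\lesssim|z|$, the functions
$G_l$ are uniformly bounded.

Let $B_i=\eta_{2^{-l}}*Da_i$. With $\xi'=2^{-l}\xi$, the Fourier coefficient of
$q_i(\cdot,z)-B_iz$ at $\xi$ has modulus
\[
 2^l\big|1-e^{-\mathrm{i}z\cdot\xi'}-\mathrm{i}z\cdot\xi'\,\hat\eta(\xi')\big|\,|\hat a_i(\xi)|
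 \lesssim(1+|z|)^2\min\big(|\xi'|,|\xi'|^{-1}\big)\,|\xi|\,|\hat a_i(\xi)| .
\]
Parseval's identity gives $\sum_l\|q_i(\cdot,z)-B_iz\|_{L^2}^2\lesssim(1+|z|)^4$. By
Minkowski's inequality, we can thus replace the $q_i$ one after another by $B_i(x)z$, with
an error which is bounded in $\ell^2(L^2)$. What remains is a finite sum of uniformly
bounded functions, multiplied by convolutions of $A$ with dyadic dilates of kernels
$z^\mu\partial^{\mu'}\kappa$. The Fourier transforms of these kernels are bounded and
supported in $\supp\vartheta$, whose dyadic dilates are disjoint. A second use of
Parseval's identity finishes the proof.
\end{proof}

\begin{theorem}[Shape Derivatives with a Tangential Component]\label{thm:sharp}
Let $k\ge1$, $d>n\ge1$, $1<m\le3$ and $\alpha=1/m$. There are an embedding
$\varphi:\T^n\to\R^d$ of class $C^{k,\alpha}$, a functional $\J$ on $\Emb^k(\T^n,\R^d)$
with shape functionality and of smoothness $m$ at $\varphi$, and a field
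$Z\in C^{k,\alpha}(\T^n,\R^d)$, such that
\begin{equation}\label{eq:anomaly}
 D\J(\varphi)[W]=\int_{\T^n}Z\cdot W\diff x\quad\text{for all }W\in C^k(\T^n,\R^d),
 \qquad Z\cdot\partial_1\varphi\equiv1 .
\end{equation}
For $\alpha=1/3$, the functional is infinitely differentiable near $\varphi$.

In particular, $\gT[W]=\int PZ\cdot W\diff x$ exists and is not zero. The conclusion of
Corollary~\ref{cor:transversal} fails, and so does \eqref{eq:hadamard} if $d=n+1$.
\end{theorem}

\begin{proof}
Embed $\T^n$ smoothly as a hypersurface of $\R^{n+1}\subset\R^d$. Its normal bundle in
$\R^d$ is trivial. So there is a diffeomorphism $\Theta$ from $\T^n\times\R^{d-n}$ onto a
tubular neighborhood, which maps each $\{x\}\times\R^{d-n}$ into the affine normal space at
$x$. Let $\mathcal{G}$ be the set of all $C^k$-embeddings $\psi=\Theta\circ(\sigma,y)$ for
which $\sigma$ is a diffeomorphism of $\T^n$. This set is open and invariant under
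reparameterization. For $\psi\in\mathcal{G}$, the functions
\[
 f:=y_1\circ\sigma^{-1},\qquad u:=\partial_1^kf
\]
depend only on the shape $\psi(\T^n)$.

Let $\Phi:\mathbb{C}^2\to\R$ be smooth, with $\Phi(w,w')=\Imag(w^2\,\overline{w'})$ near
$\{|w|,|w'|\le1\}$. If $\alpha=1/3$, we use this formula everywhere. If $\alpha>1/3$, we
take $\Phi$ with compact support. Write $\omega_l(x)=e^{\mathrm{i}2^lx_1}$, and let
$\langle v\rangle_l=\int v\,\overline{\omega_l}\diff x$ be the corresponding Fourier
coefficient of a distribution $v$. On $\mathcal{G}$ we define
\begin{equation}\label{eq:counter}
 \J:=-\Imag\langle u\rangle_0+2^{\alpha-1}\sum_{l\ge0}\J_l,\qquad
 \J_l:=2^{-l}\int_{\T^n}\Phi\big(2^{\alpha l}\Delta_lu,\,2^{\alpha l}\Delta_{l+1}u\big)\diff x,
\end{equation}
and we set $\J=0$ elsewhere. This functional has shape functionality. Let $\J^{(L)}$ be
given by \eqref{eq:counter} with the sum restricted to $l<L$.

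We first check convergence and smoothness. By the chain rule, $u\circ\sigma$ is a smooth
function of the $k$-jet of $\psi$. With $A=(u\circ\sigma)|\det D\sigma|$, the map
$\psi\mapsto(\sigma,A)$ is therefore smooth from $\mathcal{G}$ to $C^1\times C^0$. A change
of variables gives $\langle u\rangle_0=\int A\,\overline{\omega_0\circ\sigma}\diff x$, which
is smooth in $\psi$, and
\[
 \J_l=2^{-l}\int_{\T^n}\Phi\big(2^{\alpha l}K_l(\sigma,A),\,2^{\alpha l}K_{l+1}(\sigma,A)\big)
 |\det D\sigma|\diff x .
\]
Every derivative of $K_l(\sigma,A)$ with respect to $\psi$ is a finite sum of terms of the
type treated in Proposition~\ref{prop:square}. The following bounds are locally uniform in
$\psi$.

Let $\alpha>1/3$. Since all derivatives of $\Phi$ are bounded, we have
$\|D^r\J_l\|\lesssim2^{(\alpha r-1)l}$ for each $r\ge0$. So the series of $r$-th derivatives
converges locally uniformly for $r<m$. If $m\neq2$, take $r=\lfloor m\rfloor$. Then
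$\alpha r<1<\alpha(r+1)$, and
\[
 \|D^r\J(\psi)-D^r\J(\tilde\psi)\|
 \lesssim\sum_l2^{(\alpha r-1)l}\min\big(1,2^{\alpha l}\|\psi-\tilde\psi\|_k\big)
 \lesssim\|\psi-\tilde\psi\|_k^{m-r}.
\]
If $m=2$, all terms of $D^2\J_l$ are $O(2^{-l/2})$, except for those containing $D^2\Phi$.
These are bounded by integrals of products of two first derivatives of $K_l$ or $K_{l+1}$.
They are summable by Proposition~\ref{prop:square} and the Cauchy--Schwarz inequality.
Hence $D^2\J^{(L)}$ is bounded uniformly in $L$, and $D\J$ is locally Lipschitz. In both
cases $\J$ has smoothness $m$.

Let $\alpha=1/3$. Then $\J_l=\Imag\int K_l^2\,\overline{K_{l+1}}\,|\det D\sigma|\diff x$.
Each derivative of $\J_l$ is a sum of integrals of a bounded factor times three terms from
Proposition~\ref{prop:square}. We estimate one of these in $C^0$ and two in $L^2$. This
shows that the series and all its directional derivatives converge absolutely, and that
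$\|D^r\J^{(L)}\|\le C_r$ for all $r$ and $L$. The Taylor estimates
\[
 \big\|D^r\J^{(L)}(\psi+W)-D^r\J^{(L)}(\psi)-D^{r+1}\J^{(L)}(\psi)[W]\big\|
 \le C_{r+2}\|W\|_k^2
\]
pass to the limit, so $\J$ is infinitely differentiable on $\mathcal{G}$. For every $\alpha$
under consideration, we have also shown that $D\J^{(L)}(\psi)[W]\to D\J(\psi)[W]$.

Now we choose the shape. The Weierstrass function
\[
 u_*:=\sum_{l\ge0}2^{-\alpha l}(\omega_l+\overline{\omega_l})
\]
is of class $C^\alpha$. Let $f_*=f_*(x_1)\in C^{k,\alpha}$ be its $k$-fold periodic
primitive with mean zero. Put $y_*=(f_*,0,\dots,0)$ and $\varphi=\Theta\circ(\id,y_*)$. For
smooth $X$ and $Y$, consider $\psi_t=\Theta\circ(\id+tX,\,y_*+tY)$. The associated
functions $f_t$ are differentiable in $t$ with values in $C^0$, and the derivative at $t=0$
is $Y_1-X_1\partial_1f_*$. Each $\J_l$ is a smooth function of finitely many Fourier
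coefficients of $f$. We may therefore differentiate it by varying $u$ in the direction of
the distribution
\[
 v:=\partial_1^k\big(Y_1-X_1\partial_1f_*\big).
\]
Since $\Delta_lu_*=2^{-\alpha l}\omega_l$ and $\omega_l^2=\omega_{l+1}$, we obtain
\begin{align*}
 \frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}\J_l(\psi_t)
 &=2^{(3\alpha-1)l}\,\Imag\Big(2\cdot2^{-\alpha(2l+1)}\langle v\rangle_l
 +2^{-2\alpha l}\,\overline{\langle v\rangle_{l+1}}\Big)\\
 &=2^{1-\alpha}\Big(2^{(\alpha-1)l}\Imag\langle v\rangle_l
 -2^{(\alpha-1)(l+1)}\Imag\langle v\rangle_{l+1}\Big).
\end{align*}
The sum over $l<L$ telescopes, and its first term cancels the derivative of the linear part
of \eqref{eq:counter}. What is left is
\begin{equation}\label{eq:flux}
 \frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}\J^{(L)}(\psi_t)
 =-2^{(\alpha-1)L}\Imag\langle v\rangle_L .
\end{equation}
The coefficient of $\omega_L$ in $\partial_1f_*$ is $2^{-\alpha L}(\mathrm{i}2^L)^{1-k}$. All
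other frequencies of $\partial_1f_*$ have distance at least $2^{L-1}$ from $2^Le_1$, and
their coefficients are summable. As the Fourier coefficients of $X_1$ and $Y_1$ decay
rapidly,
\[
 \langle v\rangle_L=(\mathrm{i}2^L)^k\big\langle Y_1-X_1\partial_1f_*\big\rangle_L
 =-\mathrm{i}\,2^{(1-\alpha)L}\int_{\T^n}X_1\diff x+o(1).
\]
Letting $L\to\infty$ in \eqref{eq:flux}, we conclude that
\[
 D\J(\varphi)[W]=\int_{\T^n}X_1\diff x\qquad\text{for }W=D\Theta(\id,y_*)[X,Y].
\]
By density this holds for all $X,Y$ of class $C^k$, and every $W\in C^k$ is of this form.
Let $Z$ be the gradient of the first angular coordinate of $\Theta^{-1}$, evaluated along
$\varphi$. Then $X_1=Z\cdot W$ and $Z\cdot\partial_1\varphi=1$, which is \eqref{eq:anomaly}.

Since $S_\eps P\to P$ uniformly, the formula for $\gT$ follows, and $PZ$ vanishes nowhere.
The derivative is zero on all fields with $X=0$. These are the sections of the normal bundle
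of the reference torus, which is smooth and complementary to the tangent spaces of
$\varphi$. So the conclusion of Corollary~\ref{cor:transversal} fails. For $d=n+1$ we get
$h[v]=\int v\,Z\cdot\nu\diff x$. The right side of \eqref{eq:hadamard} is then
$\int QZ\cdot W\diff x$, which differs from the left side by $\gT[W]$.
\end{proof}

The quantity \eqref{eq:flux} plays the role of the energy flux through frequency $2^L$ in a
turbulent cascade. Each truncated functional $\J^{(L)}$ has a purely normal derivative, but
at the critical exponent a tangential part survives in the limit. This does not contradict
\cite{LP}, where only tangential fields of class $C^1$ are tested.

\section{Conclusion and Outlook}

We have extended the structure theorem for pre-shape derivatives to embeddings whose normal
is not an admissible direction. Let $m>1$ and $0<\alpha<1$. By
Theorems~\ref{thm:structure} and~\ref{thm:sharp}, the tangential component vanishes for all
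shape functionals of smoothness $m$ at all $C^{k,\alpha}$-shapes if and only if
\[
 \min(m,3)\,\alpha>1 .
\]
In particular, the additional differentiability which we ask of the functional, compared
with \cite{LS,Sturm}, cannot be avoided. For smooth stable functionals which depend on the
parameterization, the splitting exists for $\alpha>1/2$ and can break down at $\alpha=1/2$.

We have not treated manifolds with boundary, where an additional conormal term occurs
\cite{Sturm}. It would also be useful to have a discrete counterpart of
\eqref{eq:tangential}, with the mesh width in the role of $\eps$. Such an estimate would
quantify how much a tangential redistribution of nodes on a rough surface interferes with
the shape objective.

\end{document}
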